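# Shared Screening: The Exact Sample Complexity of Continuous Action Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning with a simulator in discounted MDPs with $S$ states and action space $[0,1]^d$. We assume that $Q^\star(s,\cdot)$ is $\beta$-Hölder with constant $L$ and $\beta\le1$, and that the optimal Bellman target has variance at most $\sigma^2$. The minimax number of simulations needed to find an $\varepsilon$-optimal policy with probability $1-\delta$ is

$$(1+o(1))\,\frac{(d+\beta)(d+2\beta)}{\beta^2\,\omega_d}\;S\,\sigma^2L^{d/\beta}\big((1-\gamma)\varepsilon\big)^{-(d/\beta+2)}\log\frac1\delta ,$$

where $\omega_d$ is the volume of the unit ball. Here $\varepsilon,\delta\to0$ at any relative speed, and the other quantities are fixed. The case $S=1$, $\gamma=0$ is the selection of a root action from unbiased rollouts, on any state space. If $\beta$ is only known to lie in an interval, the best factor attainable throughout the interval is $(\sqrt{\log(1/\delta)}+\sqrt{\log\log(1/\varepsilon)})^2$ in place of $\log(1/\delta)$, with the same constant. Not knowing $L$, $\sigma$ (within fixed ranges) or which action coordinates matter costs nothing to first order.

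## 1 Introduction

A planner with continuous actions must spread finitely many simulations over infinitely many choices. Smoothness of the action values makes this possible, at a cost that grows quickly with the action dimension. It is natural to ask exactly what this cost is.

The paper *Dimension-Adaptive MCTS: Optimal Sample Complexity for Continuous Action Planning*, cited below as [DA], combines refined $\varepsilon$-nets with power mean backups. Its Theorem 4 states that, with finite-variance rollouts and known $(\beta,L)$,

$$C_1\sigma^2L^{d/\beta}\varepsilon^{-(d/\beta+2)}\log\big(C_2L^{d/\beta}\varepsilon^{-d/\beta}/\delta\big)\tag{1}$$

simulations give an $\varepsilon$-optimal root action. This matches a bandit lower bound up to logarithms and unspecified constants. It does not determine the leading term or cover unknown smoothness. It also leaves open what the cost is when continuation values must be learned from single transitions (see Remark 1).

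We answer these questions with the Shared Screening Planner (SSP), which has two main ingredients:

1. One uniform sample per state is reused for every guess of the smoothness and of $V^\star$. All other simulations take an arbitrarily small fraction of the budget.
2. A skewed influence function attains both Gaussian error exponents of an asymmetric test under finite variance alone.

Our contributions are:

1. **The exact leading term.** For known parameters we replace (1) by an asymptotic equality as $\varepsilon,\delta\to0$. It holds for unbiased rollouts, and for policies in finite-state MDPs with only a one-step simulator (Corollary 1).
2. **Exact adaptation.** We find the optimal confidence factor, with its constant as $\delta\to0$, for every compact set of candidate exponents in $(0,1]$ (Theorems 2 and 3). If only $k$ unknown action coordinates matter, SSP attains the exponent and the constant of dimension $k$.
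3. **A lower bound for all sequential planners.** It uses Gaussian rewards. For fixed $\delta\le1/2$ and an interval of exponents, it is asymptotically within a factor $1-\delta$ of the upper bound.

## 2 Related Work

### 2.1 Planning in continuous spaces

POLY-HOOT (Mao et al., 2020), Stochastic-Power-HOOT (Dam, 2025) and [DA] place a continuum-armed bandit at each node of a search tree. Sparse sampling (Kearns et al., 2002) avoids dependence on the state space at a cost exponential in the horizon. Azar et al. (2013) find the minimax order for finite MDPs, and Maran et al. (2024) treat continuous MDPs with smooth Bellman operators. These works give rates without sharp constants.

### 2.2 Robust value estimates

Catoni (2012) attains the Gaussian deviation constant for a mean under finite variance. Van Parys and Zwart (2026) study optimal estimators of this kind through convex analysis. Catoni's influence function treats the two tails alike. Our screening test needs unequal error probabilities, and Lemma 1 extends his construction to that case.

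### 2.3 Sample complexity of continuum-armed bandits

The exponent $d/\beta+2$ is classical (Bubeck et al., 2011). Wang et al. (2018) give local rates, and Paquier et al. (2026) study rates for functions and their derivatives. Grill et al. (2015) and Bartlett et al. (2019) adapt to unknown smoothness with polylogarithmic losses. For known parameters and unbiased rollouts, median elimination (Even-Dar et al., 2006) on a net already removes the $\log(1/\varepsilon)$ in (1), with a loose constant.

Two results on constants are closest to ours.

- Hassidim et al. (2020) obtain the asymptotic cost $K\log(1/\delta)/(2\varepsilon^2)$ for $K$ arms in $[0,1]$, with a matching bound for elimination algorithms. Like them, we discard most candidates first and then examine the survivors cheaply.
- Zhao (2026) finds the first-order instance-dependent cost of certified Lipschitz optimization, taking $\delta\to0$ before $\varepsilon\to0$. The constant there, $(d+1)(d+2)2^{-d}$, is ours at $\beta=1$ with $2^d$ in place of $\omega_d$. Our result is worst-case. It covers the joint limit, finite variance, unknown smoothness and MDPs.

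Our window $(1-\|x\|^\beta)_+$ is the optimal recovery kernel of sup-norm estimation (Korostelev, 1993; Donoho, 1994). Mixing nearly orthogonal alternatives across scales, and the iterated logarithm that results, come from adaptive testing (Spokoiny, 1996). We carry out that argument for sequential queries without losing a constant.

## 3 Setting

The MDP has $S$ states, actions $\mathcal A=[0,1]^d$ and discount $\gamma\in[0,1)$. A simulation at $(s,a)$ returns a fresh draw of the reward and the next state, $(R,s')$. Mean rewards lie in $[0,R_{\max}]$, but rewards may be unbounded. Put $V_{\max}=R_{\max}/(1-\gamma)$. Norms on actions are Euclidean.

**Assumption 1** (with parameter $\theta=(k,\beta,L,\sigma)$)**.** *For each state $s$ there is a set $U_s$ of $k$ coordinates such that, for all $a,a'\in\mathcal A$,*

$$|Q^\star(s,a)-Q^\star(s,a')|\le L\|(a-a')_{U_s}\|^\beta,\qquad \operatorname{Var}\big(R+\gamma V^\star(s')\mid s,a\big)\le\sigma^2 .$$

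For $k=d$, the first condition is the smoothness assumption of [DA].

A planner makes at most $N$ sequential, possibly randomized, simulations and returns a deterministic policy $\hat\pi$. Its loss is $\|V^\star-V^{\hat\pi}\|_\infty$. If the loss is at most $\varepsilon$, then $\hat\pi(s_0)$ is an $\varepsilon$-optimal action at every root $s_0$.

**Remark 1** (Rollouts)**.** We read (1) as a statement about rollouts with mean $Q^\star(s_0,a)$. This is our case $S=1$, $\gamma=0$, with the rollout return as the reward. The underlying state space is then arbitrary.

With one-step simulations and $\gamma>0$, some restriction on the states is necessary. Let states be action histories, and pay only at step $H$, the deterministic amount $(2\varepsilon\gamma^{1-H}-L\max_{h\le H}\|a_h-z_h\|^\beta)_+$. The inequalities of Assumption 1 hold. For uniformly random $z$, a planner with $o(\varepsilon^{-dH/\beta})$ simulations sees only zeros and loses $2\varepsilon$ at the root, with probability $1-o(1)$. Since $H$ is arbitrary, no polynomial bound holds.

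### 3.1 The benchmark

For $x\in\mathbb R^k$ let $\psi_\beta(x)=(1-\|x\|^\beta)_+$. Integration in polar coordinates gives

$$\kappa_{k,\beta}:=\frac{2}{\|\psi_\beta\|_2^2}=\frac{(k+\beta)(k+2\beta)}{\beta^2\omega_k}.$$

Define

$$\Phi_\theta(\varepsilon)=\kappa_{k,\beta}S\sigma^2L^{k/\beta}\big((1-\gamma)\varepsilon\big)^{-(k/\beta+2)},\qquad \Delta_\theta(x)=L\Big(\frac{\kappa_{k,\beta}\sigma^2x}{L^2}\Big)^{\frac{\beta}{k+2\beta}} .$$

The equation $N=t\,\Phi_\theta(\varepsilon)$ is equivalent to $(1-\gamma)\varepsilon=\Delta_\theta(tS/N)$. If $\Delta=\Delta_\theta(x)$ and $r=(\Delta/L)^{1/\beta}$, then

$$\Delta^2r^k\|\psi_\beta\|_2^2=2\sigma^2x.\tag{2}$$

### 3.2 Adaptation

Fix a nonempty compact set $B\subset(0,1]$, with minimum $\beta_0$, and a number $\Lambda\ge1$. The planner knows $d,S,\gamma,R_{\max}$ and that $\theta\in\Theta=\{1,\dots,d\}\times B\times[1/\Lambda,\Lambda]^2$. These quantities are fixed in all limits, and constants may depend on them.

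**Definition 1** (Overhead)**.** *Given $N$ and $\delta\in(0,1/2]$, a planner has overhead $t$ on $\Theta$ if the following holds for every $\theta\in\Theta$ and every MDP satisfying Assumption 1 with $\theta$. With probability at least $1-\delta$, its loss is at most the solution $\varepsilon$ of $N=t\,\Phi_\theta(\varepsilon)$.*

Put $\ell=\log\big(N/\log(1/\delta)\big)$. Let $\mathcal N$ be the least number of closed intervals of length $1/\ell$ that cover $B$. The optimal overhead will be governed by

$$\tau=\Big(\sqrt{\log(1/\delta)}+\sqrt{\log\mathcal N}\Big)^2 .$$

## 4 The Shared Screening Planner

### 4.1 Algorithm overview

Fix a small $\eta>0$. Constants written $C_\eta$ may depend on $\eta$. Those implicit in $O(\eta)$ do not.

A *template* is a guess $(U,\beta,L,\sigma)$, whose parameter is $(|U|,\beta,L,\sigma)$. We use all combinations of:

- a nonempty set $U$ of coordinates;
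- values of $L$ and $\sigma$ of the form $\Lambda(1+\eta)^{-i}\ge1/\Lambda$, with $i\ge0$;
- the least point of $B$ in one interval of a minimal cover of $B$ by closed intervals of length $\eta/\ell$.

The number $J_0$ of templates satisfies $\mathcal N\le J_0\le C_\eta\mathcal N$.

The subroutine $\mathrm{Select}(n,\delta,J)$ acts on one template at one state. It sees scalar responses $X=R+\gamma V(s')$ for a given vector $V$. Its arguments are the size of the screening sample, a confidence level, and the number of calls that share the sample. With a large constant $\nu=\nu(\eta)$ fixed in Appendix B, set

$$A=\log(e\nu J)+\eta^2\log\tfrac1\delta,\qquad I=\Big(\sqrt A+\sqrt{\log\tfrac1\delta}\Big)^2,\qquad \alpha=\sqrt{A/I},\qquad\bar\alpha=1-\alpha .$$

For the template's parameter $\theta$, set $\Delta=\Delta_\theta(I/n)$ and $r=(\Delta/L)^{1/\beta}$.

### 4.2 Action space discretization

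Let $\Omega=[-\eta,1+\eta]^d$, and let $\Pi$ be the projection onto $\mathcal A$. A *screening sample* consists of simulations at $\Pi x_1,\dots,\Pi x_n$, where the $x_i$ are independent and uniform on $\Omega$. It depends on neither the template nor $V$.

Partition $[-\eta,1+\eta]^U$ into congruent cubes with diameter between $\frac12\eta^{1/\beta}r$ and $\eta^{1/\beta}r$. We call them *cells* and identify them with their centers. To *pull* a cell $z$ is to simulate at $\Pi x$, with $x$ uniform on $\Omega$ conditionally on $x_U\in z$. Let $\mu_z$ be the mean response to a pull, and let $z_i$ be the cell containing $(x_i)_U$.

Each cell $y$ that meets $[0,1]^U$ defines a *window* $g_y(z)=\psi_\beta((z-y)/r)$ on the cells. For small $r$, the windows are translates of one another, and their number $M$ lies between $r^{-k}$ and $C_\eta r^{-k}$. There is an integer $D=D(\eta)$ such that each window's support has at most $D$ cells and shares a cell with at most $D$ supports, including itself.

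### 4.3 Skewed robust scores

Define

$$P(x)=1+\alpha x+\tfrac{\alpha(1+\alpha)}6x^2,\qquad \bar P(x)=1-\bar\alpha x+\tfrac{\bar\alpha(1+\bar\alpha)}6x^2 .$$

Let $\phi(x)=\alpha^{-1}\log P(x)$ for $x\ge0$, and $\phi(x)=-\bar\alpha^{-1}\log\bar P(x)$ for $x\le0$.

Put $G=\mathbb E\,g_y(z_1)^2$ and $\varsigma^2=(1+\eta)\sigma^2$. Define $h>0$ by $nGh^2=2\varsigma^2I$, and let

$$Z_y(u)=\sum_{i=1}^n\phi\Big(\frac h{\varsigma^2}\,g_y(z_i)(X_i-u)\Big),\qquad \Gamma=\frac{(1+4\alpha)I}3 .$$

The *score* of window $y$ is $\sup\{u:Z_y(u)\ge\Gamma\}$, with $\sup\emptyset=-\infty$.

Select keeps the $Dq$ windows with the highest scores, where $q=\lceil M/(\nu J)\rceil$. It runs median elimination (Lemma 2) on the cells in their supports, using $\lfloor\eta n/J\rfloor$ fresh pulls, and returns the winning cell.

### 4.4 Complete algorithm

**Algorithm 1 (SSP).** Given $N$ and $\delta$, set $n=\lfloor N/((1+7\eta)S)\rfloor$.

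1. **Pilot.** Start from $V=0$. For $j=\lceil\ell/(1-\gamma)\rceil,\dots,2,1$, let $n_j=\lfloor\eta n/j^2\rfloor$ and $\delta_j=\delta/(24Sj^2)$, and update all states simultaneously:
   - Draw a screening sample of size $n_j$ at $s$.
   - Run $\mathrm{Select}(n_j,\delta_j,J_0)$ for each template, with $\sigma$ replaced by $\bar\sigma=\Lambda+2V_{\max}$.
   - Estimate the mean of each returned cell by a median of means, using $\lfloor n_j/J_0\rfloor$ pulls and confidence level $\delta_j/J_0$.
   - Set $V(s)$ to the largest estimate, clipped to $[0,V_{\max}]$.

   Call the final vector $\hat V$.
2. **Guesses.** For each template, with parameter $\theta'$, take the sup-norm ball around $\hat V$ of radius $2C_{\rm p}\Delta_{\theta'}(\tau/n)$, where $C_{\rm p}$ is the constant in Lemma 3. Cover it by a grid of mesh $\eta\Delta_{\theta'}(\tau/n)$. Let $J_1$ be the number of pairs (template, grid vector), so that $\mathcal N\le J_1\le C_\eta\mathcal N$.
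3. **Screening.** Draw one screening sample of size $n$ at each state. Run $\mathrm{Select}(n,\delta/(9S),J_1)$ on it for every pair. Convert each returned cell to an action by projecting its center and setting the coordinates outside $U$ to zero.
4. **Finite model.** Simulate each of the $SJ_1$ resulting state-action pairs $\lfloor\eta n/J_1\rfloor$ times. Estimate rewards by medians of means and transitions by frequencies. Return an optimal policy of this finite model.

Per state, steps 1, 3 and 4 use at most $5\eta n$, $(1+\eta)n$ and $\eta n$ simulations. The total is at most $N$.

## 5 Theoretical Analysis

We analyze one state first, then the propagation of values, and finally the total cost. Proofs are in the appendices.

### 5.1 The bandit problem at one state

**Lemma 1** (Skewed influence function)**.** *The function $\phi$ is continuous and increasing. It satisfies $e^{\alpha\phi}\le P$ and $e^{-\bar\alpha\phi}\le\bar P$ on $\mathbb R$.*

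**Lemma 2** (Median elimination, after Even-Dar et al., 2006)**.** *There is a universal $c$ with the following property. Consider $K$ arms with variances at most $\varsigma^2$, and let $\delta\le1/2$ and $m\ge cK\log(1/\delta)$. Using $m$ pulls, one can find, with probability at least $1-\delta$, an arm whose mean is within $c\varsigma\sqrt{K\log(1/\delta)/m}$ of the best.*

**Theorem 1** (Screening)**.** *Suppose $\ell'=\log(n/\log(1/\delta))\ge C_\eta$ and $J\le\ell'^2$. Fix a template, and suppose that the mean response $f$ and some $v\in\mathbb R$, $a^\star\in\mathcal A$ satisfy:*

1. *$f(a)\ge v-L\|(a-a^\star)_U\|^\beta$ whenever $\|(a-a^\star)_U\|\le1$;*
2. *a pull of any cell has variance at most $(1+\eta/2)\sigma^2$.*

*Then, with probability at least $1-3\delta$, $\mathrm{Select}(n,\delta,J)$ returns a cell with mean at least $v-(1+O(\eta))\Delta$.*

The first condition is one-sided and does not require $f$ to be continuous. An error in the continuation values therefore only lowers $v$.

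### 5.2 Convergence analysis

**Lemma 3** (Pilot)**.** *There is a constant $C_{\rm p}=C_{\rm p}(\eta)$ such that, under Assumption 1 with $\theta\in\Theta$ and for $\ell\ge C_\eta$,*

$$\mathbb P\big(\|\hat V-V^\star\|_\infty\le C_{\rm p}\Delta_\theta(\tau/n)\big)\ge1-\delta/3 .$$

The pilot has the right order but a poor constant. That constant affects the number of guesses, which enters $I$ only through a logarithm.

### 5.3 Sample complexity analysis

**Theorem 2** (Upper bound)**.** *For every $\eta_0>0$ there are $\eta$ and $C$ such that, for all $N$ and $\delta\le1/2$ with $\ell\ge C$, SSP has overhead $(1+\eta_0)\tau+C$ on $\Theta$.*

**Theorem 3** (Lower bound)**.** *For every $\eta_0>0$ there is $C$ such that, if $\delta\le1/2$ and $\ell,\tau\ge C$, no planner has overhead less than $(1-\delta-\eta_0)\tau$. This remains true if the rewards are Gaussian and the planner knows $k,L,\sigma$, the relevant coordinates and the transitions.*

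Thus the optimal overhead is $(1+o(1))\tau$ whenever $\ell\to\infty$ and $\delta\to0$.

**Corollary 1.**

1. *For a fixed known $\theta$, the least budget that guarantees loss at most $\varepsilon$ with probability $1-\delta$ is*
$$N^\star(\varepsilon,\delta)=(1+o(1))\,\Phi_\theta(\varepsilon)\log(1/\delta)$$
*as $\varepsilon,\delta\to0$ at any relative speed.*
2. *If $B$ is a nondegenerate interval, the optimal overhead is $(1+o(1))(\sqrt{\log(1/\delta)}+\sqrt{\log\ell})^2$ as $\ell\to\infty$ and $\delta\to0$. The accuracy $\varepsilon$ attained satisfies $\log\ell=\log\log(1/\varepsilon)+O(1)$.*

*Proof.* For part 1, take $B=\{\beta\}$, so that $\tau=\log(1/\delta)$. Budgets proportional to $\Phi_\theta(\varepsilon)\log(1/\delta)$ have $\ell\to\infty$ as $\varepsilon\to0$, so both theorems apply. For part 2, $\mathcal N\asymp\ell$ and $\log(1/\varepsilon)\asymp\log(N/\tau)\sim\ell$. ∎

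For example, consider unbiased rollouts with $d=\beta=1$. Bound (1) reads $C_1\sigma^2L\varepsilon^{-3}\log(C_2L/(\varepsilon\delta))$. The exact answer is $(3+o(1))\sigma^2L\varepsilon^{-3}\log(1/\delta)$.

## 6 Conclusion and Future Work

As $\varepsilon,\delta\to0$, planning with $S$ states and Hölder action values costs, to first order, as much as $S$ Gaussian continuum-armed bandits solved to accuracy $(1-\gamma)\varepsilon$. Unknown transitions and heavy tails with finite variance do not change the leading term. An unknown exponent changes it through the covering number of $B$.

The results are asymptotic, and we report no experiments. The number of guesses is exponential in $S$, so the asymptotic regime may require large budgets. We have not determined the exact constant for fixed $\delta$, or for a single root action when $S>1$.

## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Both quadratics have negative discriminant, so they are positive. Since $P$ increases on $[0,\infty)$ and $\bar P$ decreases on $(-\infty,0]$, the function $\phi$ is continuous and increasing.

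Both inequalities follow once $F=\alpha^{-1}\log P+\bar\alpha^{-1}\log\bar P$ is nonnegative. Using $\alpha+\bar\alpha=1$,

$$F'(x)=\frac{1+(1+\alpha)x/3}{P(x)}+\frac{-1+(1+\bar\alpha)x/3}{\bar P(x)}=\frac{(1+\alpha)(1+\bar\alpha)\,x^3}{18\,P(x)\bar P(x)} .$$

Hence $F\ge F(0)=0$. ∎

We use the standard median-of-means bound (see Bubeck et al., 2013). Given $m\ge c_0\log(1/\delta)$ independent copies of a variable with variance at most $\varsigma^2$, where $\delta\le1/2$, the estimate errs by at most $c_0\varsigma\sqrt{\log(1/\delta)/m}$ with probability at least $1-\delta$. The constant $c_0$ is universal.

**Proof of Lemma 2.** In round $i\ge1$, pull each remaining arm $\lfloor m(3/2)^i/(12K)\rfloor$ times. Form medians of means at level $\delta_i=2^{-i}\delta/3$, and keep the better half, rounded up. Stop when one arm remains. Round $i$ has at most $4K2^{-i}$ arms, so the total cost is at most $m$.

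Each estimate has error at most $e_i=O\big(\varsigma\sqrt{i(2/3)^iK\log(1/\delta)/m}\big)$ with probability at least $1-\delta_i$. The best remaining mean can fall by more than $2e_i$ only if the best arm's estimate fails or at least half of the estimates fail. By Markov's inequality this has probability at most $3\delta_i$. Sum the losses and the probabilities over $i$. ∎

## Appendix B: Proof of Theorem 1

**Sizes.** We have $\log(1/\delta)\le I\le C_\eta\log(1/\delta)\log\ell'$. So $r$ and $\Delta$ are exponentially small in $\ell'$, and $M/J\to\infty$. For fixed $\nu\ge2D$ and large $\ell'$, it follows that $\eta^{-2}\le q\le2M/(\nu J)$ and $Dq\le M$.

On each cell, $g_y$ differs from $\psi_\beta((\cdot-y)/r)$ by at most $\eta$. Both vanish outside a ball of radius $2r$. Hence $G=(1+O(\eta))r^k\|\psi_\beta\|_2^2$, and (2) gives $h=(1+O(\eta))\Delta$. In particular, $h^2\le\eta\sigma^2/2$ for large $\ell'$.

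Put $\lambda=h/\varsigma^2$ and $\xi_i=X_i-\mu_{z_i}$. The pairs $(z_i,\xi_i)$ are i.i.d., $\mathbb E[\xi_i\mid z_i]=0$, and

$$n\lambda hG=n\lambda^2\varsigma^2G=2I .$$

**The window at $a^\star$ has a high score.** Let $y^\star$ be the cell containing $a^\star_U$, and write $g=g_{y^\star}$. Suppose $g(z)>0$ and $x_U\in z$. Then $\|(\Pi x-a^\star)_U\|\le\|z-y^\star\|+\eta^{1/\beta}r\le1$. Condition 1 and subadditivity of $t\mapsto t^\beta$ give

$$\mu_z\ge v-(1+\eta)\Delta+\Delta g(z)\ge u+hg(z),\qquad u:=v-(1+\eta)\Delta-|h-\Delta| .$$

Note that $u=v-(1+O(\eta))\Delta$.

By monotonicity, $Z_{y^\star}(u)\ge\sum_i\phi(Y_i)$, where $Y_i=\lambda g(z_i)(\xi_i+hg(z_i))$. These variables have mean $\lambda hG$ and second moment at most $\lambda^2\varsigma^2G$. Lemma 1 and $1+x\le e^x$ yield

$$\mathbb P\big(Z_{y^\star}(u)<\Gamma\big)\le\exp\Big(\bar\alpha\Gamma-2\bar\alpha I+\frac{\bar\alpha(1+\bar\alpha)}3I\Big)=e^{-\bar\alpha^2I}=\delta .\tag{3}$$

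**Few bad windows have a high score.** Call a window *bad* if $\mu_z<u$ on its whole support. Let $\mathcal Y$ be a set of $q$ bad windows with disjoint supports, and put $g_{\mathcal Y}=\sum_{y\in\mathcal Y}g_y$. Then

$$\sum_{y\in\mathcal Y}Z_y(u)\le\sum_i\phi\big(\lambda g_{\mathcal Y}(z_i)\xi_i\big).$$

The arguments of $\phi$ have mean zero and second moment at most $q\lambda^2\varsigma^2G$. By Lemma 1,

$$\mathbb P\big(Z_y(u)\ge\Gamma\text{ for all }y\in\mathcal Y\big)\le\exp\Big(-q\alpha\Gamma+q\frac{\alpha(1+\alpha)}3I\Big)=e^{-q\alpha^2I}=e^{-qA}.$$

There are at most $(eM/q)^q\le(e\nu J)^q$ such sets. The probability that this happens for some $\mathcal Y$ is therefore at most

$$(e\nu Je^{-A})^q=\delta^{\eta^2q}\le\delta.\tag{4}$$

**A good cell is kept.** Exclude the events in (3) and (4). The window $y^\star$ is not bad, and its score is at least $u$. If it is not kept, all $Dq$ kept windows have score at least $u$. Since $Z_y$ is continuous and nonincreasing, they all satisfy $Z_y(u)\ge\Gamma$. A greedy choice finds $q$ of them with disjoint supports, and these cannot all be bad. In either case, some kept cell has mean at least $u$.

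**Elimination.** There are $K\le2D^2M/(\nu J)$ kept cells and $m=\lfloor\eta n/J\rfloor$ pulls. By (2),

$$\frac{\varsigma^2K\log(1/\delta)}m\le\frac{C_\eta\sigma^2I}{\nu nr^k}\le\frac{C'_\eta\Delta^2}\nu ,$$

with constants independent of $\nu$. Since $\Delta/\sigma\to0$, the budget condition of Lemma 2 holds. Fix $\nu\ge2D$ so large that the error in that lemma is at most $\eta\Delta$. Outside one further event of probability $\delta$, the returned cell has mean at least $u-\eta\Delta$. ∎

## Appendix C: Proofs of Lemma 3 and Theorem 2

We use three observations.

**(a) Matching templates.** At state $s$ there is a template $(U_s,\beta',L',\sigma')$ with $\beta-\eta/\ell\le\beta'\le\beta$ and $L'/L,\ \sigma'/\sigma\in[1,1+\eta]$. The Hölder inequality holds with $(\beta',L')$ at distances up to 1. For $|\log x|\le2\ell$, the derivative of $\log\Delta_\theta(x)$ in $\beta$ is $O(\ell)$. The template's parameter $\theta'$ therefore satisfies $\Delta_{\theta'}(x)=(1+O(\eta))\Delta_\theta(x)$. For large $\ell$, all values of $x$ used below are in this range.

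**(b) Inexact continuation values.** Let $E=\|V-V^\star\|_\infty$. The response is

$$\big[R+\gamma V^\star(s')-Q^\star(s,a)\big]+Q^\star(s,a)+\gamma(V-V^\star)(s').$$

Its mean is within $\gamma E$ of $Q^\star(s,a)$. So condition 1 of Theorem 1 holds for the matching template, with $a^\star$ a maximizer of $Q^\star(s,\cdot)$ and $v=V^\star(s)-\gamma E$. The standard deviation of a pull is at most $\sigma+E$ plus the oscillation of $Q^\star(s,\cdot)$ over the actions of the cell.

**(c) Negligible errors.** Since $\beta/(k+2\beta)\le1/3$, we have $\Delta_\theta(cx)\le c^{1/3}\Delta_\theta(x)$ for $c\ge1$. Also, $\Delta_\theta(\tau/n)$ is at least a constant times $e^{-\ell/3}$. Any error bounded by $e^{-\ell/2}$ times a polynomial in $\ell$ is thus $o(\Delta_\theta(\tau/n))$.

**Proof of Lemma 3.** Throughout the pilot $E\le V_{\max}$, so by (b) every pull has standard deviation at most $\bar\sigma$. In round $j$ we have $\log(n_j/\log(1/\delta_j))=\ell-O(\log\ell)$ and $J_0\le C_\eta\ell$. Theorem 1, with $\bar\sigma$ in place of $\Lambda$, therefore applies conditionally on the past.

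The quantity $I$ of round $j$ is at most $C_\eta j\tau$, so $I/n_j\le C_\eta j^3\tau/n$. By (a)–(c), the matching template returns a cell with mean at least

$$V^\star(s)-\gamma E-C_\eta j\Delta_\theta(\tau/n).$$

Every cell has mean at most $V^\star(s)+\gamma E$. The estimation errors are $O\big(\sqrt{J_0\log(J_0/\delta_j)/n_j}\big)$, which is negligible by (c).

Hence, outside an event of probability $4S\delta_j$, round $j$ leaves an error of at most $\gamma E+C_\eta j\Delta_\theta(\tau/n)$. The failure probabilities sum to less than $\delta/3$. The final error is at most

$$e^{-\ell}V_{\max}+C_\eta\Delta_\theta(\tau/n)\sum_{j\ge1}j\gamma^{j-1}\le C_{\rm p}\Delta_\theta(\tau/n).\qquad∎$$

**Proof of Theorem 2.** Condition on a pilot run for which the bound of Lemma 3 holds. Since $\mathcal N\le J_1\le C_\eta\mathcal N$, the quantity $I$ of step 3 satisfies

$$\sqrt\tau\le\sqrt I\le(1+\eta)\sqrt\tau+C_\eta .\tag{5}$$

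Fix a state $s$ and its matching template, and let $\Delta=\Delta_{\theta'}(I/n)$. By (a), the grid of that template contains a vector $V$ with $\|V-V^\star\|_\infty\le\eta\Delta$. This vector does not depend on the screening sample. The oscillation of $Q^\star(s,\cdot)$ over a cell is at most $\eta\Delta$. By (b), both conditions of Theorem 1 hold for large $\ell$, with $v=V^\star(s)-\eta\Delta$.

We need Theorem 1 only for this one pair at each state. The $Q^\star$-value of the action obtained from a cell is within $2\eta\Delta$ of the cell's mean. So, with probability at least $1-\delta/3$, the list at every state contains an action $\pi_0(s)$ with

$$V^\star(s)-Q^\star(s,\pi_0(s))\le(1+O(\eta))\Delta_\theta(I/n).$$

Iterating the Bellman equation for $\pi_0$ gives

$$(1-\gamma)\|V^\star-V^{\pi_0}\|_\infty\le(1+O(\eta))\Delta_\theta(I/n).\tag{6}$$

In step 4, rewards have standard deviation at most $\sigma+V_{\max}$. Apply the median-of-means bound, Hoeffding's inequality and a union bound. With probability at least $1-\delta/3$, all mean rewards and transition probabilities are estimated within $C_\eta\sqrt{J_1\log(J_1/\delta)/n}$.

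The true and estimated Bellman operators of any policy then differ by at most a constant times this amount on $[0,V_{\max}]^S$. By contraction, so do their fixed points. This error is negligible by (c), so $\hat\pi$ also satisfies (6).

Since $\beta\ge\beta_0$, the right side of (6) is at most $\Delta_\theta(tS/N)$ with $t=(1+O(\eta))I$, uniformly on $\Theta$. By (5), $t\le(1+O(\eta))\tau+C_\eta$. Choose $\eta$ small in terms of $\eta_0$. ∎

## Appendix D: Proof of Theorem 3

We may assume $\eta_0<1/4$. Fix $k,L,\sigma$ and suppose the claim fails. Then there is a sequence of $(N,\delta)$ with $\ell,\tau\to\infty$, and planners with overhead less than $t=(1-\delta-\eta_0)\tau$. Pass to a subsequence along which

$$\sqrt{\log(1/\delta)/\tau}\to w\in[0,1],\qquad\text{so that}\qquad\sqrt{\log\mathcal N/\tau}\to1-w .$$

Let $\eta$ be small in terms of $\eta_0$ and $w$, and put $n=N/S$.

All states will be absorbing, with Gaussian rewards of variance $\sigma^2$. Mean rewards will depend only on the first $k$ coordinates, and we identify actions with these coordinates. Under the null law $\mathbb P_0$, all mean rewards are zero.

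**Step 1: separated scales.** For $\beta\in B$, let $h=\Delta_{(k,\beta,L,\sigma)}(t/n)$ and $r=(h/L)^{1/\beta}$. Uniformly on $B$,

$$\log r=-\frac{\log(n/t)}{k+2\beta}+O(1),\qquad \log h=-\frac{\beta\log(n/t)}{k+2\beta}+O(1),\qquad\log(n/t)\sim\ell .$$

Put $\rho=\min\{\eta^{1/\beta_0},\eta^2\}/4$. Take a maximal $c/\ell$-separated subset $\beta_1>\dots>\beta_J$ of $B$, where $c=c(\eta)$ is large. Then

$$r_{j+1}\le\rho r_j,\qquad h_j\le\rho h_{j+1},\qquad|\log J-\log\mathcal N|\le C_\eta .$$

Write $\psi_j(x)=\psi_{\beta_j}(x/r_j)$.

Given a state $s$ and centers $y_1,\dots,y_J\in[0,1]^k$, let $\mathbb P_j$ be the law under which the mean reward at $s$ is $b_j(a)=h_j\psi_j(a-y_j)$ and all other mean rewards are zero. For large $\ell$ this MDP has mean rewards in $[0,R_{\max}]$ and satisfies Assumption 1 with $(k,\beta_j,L,\sigma)$. A policy with $b_j(\hat\pi(s))=0$ has loss $h_j/(1-\gamma)$, which exceeds the planner's guarantee. Therefore

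$$\mathbb P_j\big(b_j(\hat\pi(s))=0\big)\le\delta.\tag{7}$$

**Step 2: centers that are undersampled at every scale.** Define

$$\bar b_j(x)=h_j(\psi_j(x)+\eta)\mathbf 1\{\|x\|\le r_j\},\qquad u_j(x)=h_j^2(\psi_j(x)+2\eta)^2\mathbf 1\{\|x\|\le2r_j\}.$$

By (2), $\int u_j=(1+O(\eta))2\sigma^2t/n$. Let $p_j=u_j/\int u_j$ and $\bar p_j=p_j*p_{j+1}*\dots*p_J$.

The measure $p_{j+1}*\dots*p_J$ is supported within distance $4\rho r_j\le\eta^{1/\beta_0}r_j$ of the origin. For any $z$ in that ball, Hölder continuity gives $\bar b_j(x)^2\le u_j(x-z)$. Averaging over $z$,

$$\bar b_j^2\le(1+O(\eta))\frac{2\sigma^2t}n\,\bar p_j .\tag{8}$$

Run the planner under $\mathbb P_0$. Independently, draw $s$ uniformly among the states and $y_1$ uniformly on $[\eta,1-\eta]^k$. Let the increments $y_{j+1}-y_j$ be independent with densities $p_j$. All centers lie within $4r_1$ of $y_1$, so they belong to $[0,1]^k$ for large $\ell$.

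From now on, sums over $i$ run over the queries $a_i$ made at state $s$. The process

$$M_j=\frac1n\sum_i\bar p_j(a_i-y_j)$$

is a nonnegative martingale for the filtration generated by the run, $s$ and $y_1,\dots,y_j$, because $p_j*\bar p_{j+1}=\bar p_j$. The expected number of queries at $s$ is at most $n$, so $\mathbb EM_1\le(1-2\eta)^{-k}$.

Set $T=(1-2\eta)\tau$. By the maximal inequality and (8), with probability at least $1-(1+O(\eta))t/T$,

$$\sigma^{-2}\sum_i\bar b_j(a_i-y_j)^2\le2T\quad\text{for all }j.\tag{9}$$

**Step 3: near orthogonality.** Let $b=(b_1,\dots,b_J)^\top$ and $\Sigma=\sigma^{-2}\sum_ib(a_i)b(a_i)^\top$. For $j<j'$,

$$b_j(a)b_{j'}(a)\le\frac{h_j}{\eta h_{j'}}\,\bar b_{j'}(a-y_{j'})^2 .$$

On the event (9), it follows that $\Sigma_{jj}\le2T$ and $0\le\Sigma_{jj'}\le2T\rho^{|j-j'|}/\eta$ for $j\ne j'$. Every row sum is then at most $2T(1+\eta)$. Hence $\Sigma\preceq m^2\,\mathrm{Id}$, where $m^2=2(1-\eta)\tau$.

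All the $b_j$ vanish outside the ball of radius $5r_1$ around $y_1$. The action $\hat\pi(s)$ lies in that ball with probability $o(1)$. By averaging, we can fix $s,y_1,\dots,y_J$ such that the event

$$\mathcal E=\big\{\Sigma\preceq m^2\,\mathrm{Id},\ \ b(\hat\pi(s))=0\big\}$$

satisfies

$$\mathbb P_0(\mathcal E)\ge1-(1+O(\eta))(1-\delta-\eta_0)-o(1)\ge\delta+\eta_0/2.\tag{10}$$

**Step 4: reduction to independent Gaussians.** Accumulate the sums $\sigma^{-2}\sum_ib(a_i)R_i$ and $\sigma^{-2}\sum_ib(a_i)b(a_i)^\top$ along the run. Stop just before the first query that would make the second sum violate the bound $\preceq m^2\,\mathrm{Id}$. Call the results $W$ and $\Sigma'$.

The decision to stop is made before the reward is seen. Hence $\mathbb E_0\exp(x^\top W-x^\top\Sigma'x/2)=1$ for every $x\in\mathbb R^J$. With an independent standard Gaussian vector $\zeta$, define

$$Z=m^{-1}\big(W+(m^2\,\mathrm{Id}-\Sigma')^{1/2}\zeta\big).$$

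Then

$$\mathbb E_0\big[e^{mx^\top Z-m^2\|x\|^2/2}\,\big|\,\text{run}\big]=e^{x^\top W-x^\top\Sigma'x/2}.\tag{11}$$

Taking expectations shows that $Z_1,\dots,Z_J$ are independent standard Gaussians under $\mathbb P_0$.

On $\mathcal E$ no stopping occurs. There the right side of (11), at the $j$th unit vector, is the likelihood ratio $d\mathbb P_j/d\mathbb P_0$. Averaging (7) over $j$ gives

$$\delta\ge\mathbb E_0[\mathbf 1_{\mathcal E}\bar Y],\qquad\bar Y=\frac1J\sum_{j=1}^Je^{mZ_j-m^2/2}.\tag{12}$$

**Step 5: contradiction.** First suppose $w=0$, so that $\log J\sim\tau$. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_j\xi_j|^p\le2\sum_j\mathbb E|\xi_j|^p$ for independent centered variables and $1\le p\le2$. With $p=1+\eta$ it gives

$$\mathbb E_0|\bar Y-1|^p\le4J^{1-p}e^{p(p-1)m^2/2}=4\exp\big(-\eta[\log J-(1-\eta^2)\tau]\big)\to0 .$$

Then (10) and (12) give $\delta\ge\delta+\eta_0/2-o(1)$, which is impossible.

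Now suppose $w>0$, and take $\eta$ so small that $\sqrt{1-\eta}>1-w$. The variables $\max_{j\le J}Z_j-\sqrt{2\log J}$, for $J\ge1$, form a tight family. So there is $c_1$, depending only on $\eta_0$, such that $\max_jZ_j\ge\sqrt{2\log J}-c_1$ with probability at least $1-\eta_0/4$. Keeping only the largest term of $\bar Y$ in (12), and using (10),

$$\delta\ge\frac{\eta_0}4\exp\Big(-\big(m/\sqrt2-\sqrt{\log J}\big)^2-c_1m\Big).$$

Take logarithms, divide by $\tau$ and pass to the limit. This yields $w^2\le(\sqrt{1-\eta}-1+w)^2$. But $0<\sqrt{1-\eta}-1+w<w$, a contradiction. ∎
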